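# Quickest Changepoint Detection in Unstable Multistream Autoregressions: Optimal Delays and the Limits of Uniform Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture Shiryaev–Roberts procedures detect an unknown change in a stable autoregression as quickly, to first order, as if the change were known. We ask whether stability is needed, and answer the question for Gaussian vector autoregressions with arbitrary pre-change and post-change coefficients. For a known change and false alarm probability $\alpha$, the optimal delay is of order $|\log\alpha|$, $|\log\alpha|^{1/2m}$ or $\log|\log\alpha|$, and we find the constant in each case. A single procedure attains these delays for all changes if and only if every explosive pre-change eigenvalue has a one-dimensional eigenspace. Otherwise an unknown finite-dimensional parameter has an unavoidable first-order cost: the Kullback–Leibler number $I$ is replaced by $I-h$, where $h$ is an explicit log-determinant. One mixture procedure attains this bound.

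## 1 Introduction

Many monitored systems are unstable on one side of the change. The onset of an epidemic or of a price bubble turns stationary fluctuations into growth, and a successful intervention does the opposite. When several streams are observed, only some of their modes may be affected, and one does not know which.

The standard remedy for an unknown post-change parameter is to mix the likelihood ratio over it. For i.i.d. data this costs only a lower-order term (Pollak [18]). Lai [9] and Pergamenchtchikov and Tartakovsky [15] proved first-order optimality of mixtures for dependent data with linearly growing log-likelihood ratio (LLR). Liang, Tartakovsky and Veeravalli [11] allowed nonlinear growth, and Tartakovsky and Spivak [20] developed the corresponding multistream theory. For independent observations, Huang, Lee and Xie [7] recently showed that mixing is free to first order when the curvature of the LLR is subexponential in the accumulated information.

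These results give sufficient conditions, and they require the normalized LLR to have a deterministic limit. In particular, although [20] allows superlinear growth, its autoregressive example (Section 3.2 there) assumes that all roots lie inside the unit circle, both before and after the change.

Less is known in the unstable case. Bubble monitoring tests and their delays are studied in [6, 8], and [12] bounds the delay of a detector in a control loop that may lose stability. Moustakides [13] proved optimality of CUSUM for Itô processes with a known change, when delay is measured by accumulated information instead of time.

Here we ask whether the uniform optimality established in [20] survives when stability is dropped and the change may couple the streams. The answer has three parts.

1. Instability created by the change alters the order of the delay, but ordinary mixtures remain optimal (Theorem 1).
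2. An explosive mode that persists through the change carries no information about it, yet makes nearby alternatives exponentially distinguishable. A mixture with a smooth density may then never raise an alarm (Proposition 1).
3. A different mixing measure repairs this for all changes exactly when the explosive pre-change eigenvalues have one-dimensional eigenspaces. Otherwise no procedure is uniformly optimal, and we determine the exact loss (Theorems 2–4).

The eigenspace condition is familiar in estimation, where its failure makes least squares inconsistent (Anderson [1], Phillips and Magdalinos [16]). Our almost-everywhere lower bound is in the spirit of Rissanen [19] and Ploberger and Phillips [17]. To our knowledge, the consequences for change detection and the formula for the loss are new.

Section 2 contains the theory, Section 3 gives three examples, and Section 4 lists remarks and open problems.

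## 2 Asymptotic Theory for Autoregressions with Arbitrary Roots

### 2.1 The Multistream Model and Notation

Let $X_n\in\mathbb R^N$ be the observations from $N$ streams. Put $d=Np$, $\Phi_n=(X_n^\top,\dots,X_{n-p+1}^\top)^\top\in\mathbb R^d$ and $\Phi_0=0$. The model is

$$X_n=(\Theta_*+\Delta\mathbb 1_{\{n>\nu\}})\Phi_{n-1}+w_n,\qquad n\ge1,$$

where the $w_n$ are i.i.d. standard Gaussian vectors. The $N\times d$ matrix $\Theta_*$ is known and arbitrary. The matrix $\Delta\ne0$ is unknown, and its nonzero rows mark the affected streams.

Let $A_*$ be the companion matrix of $\Theta_*$ and let $G=(\mathrm{Id}_N,0,\dots,0)^\top$. After the change,

$$\Phi_n=A\Phi_{n-1}+Gw_n,\qquad A=A_*+G\Delta .$$

The pair $(A,G)$ is *controllable*: the columns of $G,AG,A^2G,\dots$ span $\mathbb R^d$. The same holds for $(A_*,G)$.

We write $\mathsf P_{k,\Delta}$ for the law of the data when $\nu=k$, and $\mathsf P_\infty$ when there is no change. The LLR for a change at time $j$ is

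$$\lambda_\Delta(j,n)=\sum_{t=j+1}^n\Big[\langle X_t-\Theta_*\Phi_{t-1},\Delta\Phi_{t-1}\rangle-\tfrac12|\Delta\Phi_{t-1}|^2\Big].$$

For a fixed change point $k$, put $x_t=\Phi_{k+t}$, $\xi_t=w_{k+t}$ and $\lambda_\Delta(n)=\lambda_\Delta(k,k+n)$. Under $\mathsf P_{k,\Delta}$, for every $\Delta'$,

$$\lambda_{\Delta'}(n)-\lambda_\Delta(n)=\sum_{t=0}^{n-1}\Big[\langle\xi_{t+1},(\Delta'-\Delta)x_t\rangle-\tfrac12|(\Delta'-\Delta)x_t|^2\Big].\tag{1}$$

Matrices carry the Frobenius norm and quotient spaces the quotient Euclidean norm. The positive constants $K,c$ may change from line to line and never depend on $n$ or $\alpha$.

### 2.2 Optimality Criterion and Detection Procedures

We use the criterion of [20] with a heavy-tailed prior. Let $\pi_k=\mathsf P(\nu=k)>0$ for $k\ge0$. Assume that the mean $\bar\nu$ is finite and that $\Pi_n=\sum_{k\ge n}\pi_k$ satisfies $\log\Pi_n=o(n)$. Define

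$$\mathbb C_\pi(\alpha)=\Big\{T:\ \sum_k\pi_k\mathsf P_\infty(T\le k)\le\alpha\Big\},\qquad \mathsf{EDD}_{k,\Delta}(T)=\mathsf E_{k,\Delta}[T-k\mid T>k],$$

$$D_{k,\Delta}(\alpha)=\inf_{T\in\mathbb C_\pi(\alpha)}\mathsf{EDD}_{k,\Delta}(T),\qquad b=|\log\alpha| .$$

A family of stopping times $T_\alpha\in\mathbb C_\pi(\alpha)$ is *uniformly optimal* if $\mathsf{EDD}_{k,\Delta}(T_\alpha)\sim D_{k,\Delta}(\alpha)$ as $\alpha\to0$, for each $k$ and each $\Delta\ne0$.

For a probability measure $W$ on $N\times d$ matrices, the mixture Shiryaev–Roberts procedure is

$$T^W_\alpha=\inf\{n\ge1:R_W(n)\ge\bar\nu/\alpha\},\qquad R_W(n)=\sum_{j=0}^{n-1}\int e^{\lambda_{\Delta'}(j,n)}\,W(d\Delta').$$

Doob's inequality gives $\mathsf P_\infty(T^W_\alpha\le n)\le n\alpha/\bar\nu$, so $T_\alpha^W\in\mathbb C_\pi(\alpha)$ [20, Lemma 1]. We write $\Lambda_W(n)=\int e^{\lambda_{\Delta'}(n)}W(d\Delta')$.

We call $W$ *thick at $\Delta$ along a set $\mathcal L$* if

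$$W\{\Delta'\in\mathcal L:\|\Delta'-\Delta\|\le\delta\}\ge\delta^K$$

for some $K$ and all small $\delta$. If $\mathcal L$ is not mentioned, it is the whole space.

### 2.3 Information Characteristics of a Change

**Visible modes.** Let $P_z$ be the spectral projection of $A$ at the eigenvalue $z$, and set

$$r=r(\Delta)=\max\{|z|:\Delta P_z\ne0\}.$$

If $r<1$, then $\Delta A^t$ decays geometrically, and we define

$$I=I(\Delta)=\tfrac12\sum_{t\ge0}\|\Delta A^tG\|^2 .$$

This number is positive by controllability.

If $r\ge1$, let $m$ be the largest integer such that $\Delta(A-z)^{m-1}P_z\ne0$ for some $z$ with $|z|=r$. Then

$$\Delta A^t=t^{m-1}\sum_{|z|=r}z^tM_z+o(t^{m-1}r^t),\qquad M_z=\frac{\Delta(A-z)^{m-1}P_z}{(m-1)!\,z^{m-1}}.\tag{2}$$

For $r=1$, define the random variable

$$J=\frac12\sum_{|z|=1}\int_0^1|Y_z(u)|^2du,\qquad Y_z(u)=\int_0^u(u-v)^{m-1}M_zG\,dB_z(v).$$

Here the $B_z$ are $N$-dimensional Brownian motions with unit variance per coordinate, real for $z=\pm1$ and circular complex otherwise. They are independent except that $B_{\bar z}=\overline{B_z}$.

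**Hidden explosive modes.** Let $\mathcal E\subset\mathbb R^d$ be the spectral subspace of $A_*$ for $|z|>1$. Let $\mathcal C$ be the algebra of real matrices that commute with $A_*$ and vanish on the complementary spectral subspace. A subspace of $\mathcal E$ is *hyperinvariant* if every $C\in\mathcal C$ maps it into itself. Define

$$U=U(\Delta)=\{x\in\mathcal E:\Delta A_*^tx=0\text{ for all }t\ge0\},\qquad H=H(\Delta)=\operatorname{span}\{Cx:C\in\mathcal C,\ x\in U\}.$$

Thus $H$ is the smallest hyperinvariant subspace containing $U$, and both are $A_*$-invariant. The central quantity of the paper is

$$h=h(\Delta)=\log\big|\det (A_*|_{H/U})\big|.\tag{3}$$

It is zero if $H=U$ and positive otherwise, and it takes finitely many values.

**Lemma 1.**

(a) *There are finitely many hyperinvariant subspaces, and $\mathcal C\zeta=H$ for almost every $\zeta\in U$.*

(b) *If $r<1$, then $\Delta=0$ and $A=A_*$ on the spectral subspace $V$ of $A$ for $|z|\ge1$. Moreover, $U$ is the spectral subspace of $A$ for $|z|>1$.*

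(c) *If $r<1$ and $h_0=\log|\det(A_*|_{\mathcal E/U})|$, then $I\ge\frac N2(e^{2h_0/N}-1)$. In particular, $I>h$.*

The finiteness in (a) is classical [5]. Part (c) is a form of the bound on the power needed for feedback stabilization [2].

*Proof.* (a) Decompose $\mathcal E$ into cyclic subspaces of $A_*$. The associated projections belong to $\mathcal C$, so a hyperinvariant subspace is the sum of its intersections with the summands. Each summand has finitely many invariant subspaces, which proves the first claim.

For $\zeta\in U$, the space $\mathcal C\zeta\subset H$ is hyperinvariant and contains $\zeta$. If it differs from $H$, it does not contain $U$. In that case $\zeta$ lies in one of finitely many proper subspaces of $U$.

(b) The first assertion follows from the definition of $r$. Hence the explosive part of $V$ is $A_*$-invariant, lies in $\mathcal E$ and is annihilated by $\Delta$, so it lies in $U$. Conversely, $A=A_*$ on $U$, and all eigenvalues there have modulus greater than one.

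(c) The function $F(z)=\mathrm{Id}_N+\sum_{t\ge0}z^{t+1}\Delta A^tG$ is analytic near the closed unit disc, and

$$\det F(z)=\frac{\det(\mathrm{Id}-zA_*)}{\det(\mathrm{Id}-zA)}.$$

By Jensen's formula and (b), the mean of $\log|\det F|$ over the unit circle is $h_0$. Parseval's identity, the arithmetic–geometric mean inequality and convexity give

$$N+2I=\frac1{2\pi}\int_0^{2\pi}\|F(e^{i\omega})\|^2d\omega\ge\frac N{2\pi}\int_0^{2\pi}|\det F(e^{i\omega})|^{2/N}d\omega\ge Ne^{2h_0/N}.$$

Since $h_0\ge h$ and $I>0$, we get $I>h$. ∎

**Lemma 2.** *Under $\mathsf P_{k,\Delta}$ the following hold for $n\ge1$ and $y\ge1$.*

(a) *If $r<1$, then $\mathsf P(|\lambda_\Delta(n)/n-I|>\varepsilon)=O(n^{-2})$ for each $\varepsilon>0$.*

(b) *If $r=1$, then $\lambda_\Delta(n)/n^{2m}\to J$ in law, and $\mathsf P(\lambda_\Delta(n)<y)\le e^{-y/2}+K(y/n^{2m})^3$.*

(c) *If $r>1$ and $v_n=n^{2m-2}r^{2n}$, then $\mathsf E|\lambda_\Delta(n)|\le Kv_n$, and $\mathsf P(\lambda_\Delta(n)<y)\le e^{-y/2}+K(y/v_n)^{1/2}$.*

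*Proof.* Write $\lambda_\Delta(n)=Q_n+Z_n$, where

$$Q_n=\tfrac12\sum_{t<n}|\Delta x_t|^2,\qquad Z_n=\sum_{t<n}\langle\xi_{t+1},\Delta x_t\rangle,\qquad \Delta x_t=\Delta A^tx_0+\sum_{j=1}^t\Delta A^{t-j}G\xi_j .$$

Note that $\mathsf EZ_n^2=2\mathsf EQ_n$.

If $r<1$, the covariances of the centered Gaussian sequence $\Delta x_t$ decay geometrically in the lag. So $\lambda_\Delta(n)$ has mean $nI+O(1)$ and variance $O(n)$. It is a quadratic polynomial in Gaussian variables, so its fourth central moment is $O(n^2)$. This proves (a).

Let $r\ge1$ and $q_n=\frac12\sum_{t<n}\sum_{j<t}\|\Delta A^jG\|^2$. Since $M_zA=zM_z$, controllability shows that $M_zG\ne0$ whenever $M_z\ne0$. Invertibility of the Vandermonde matrix then gives

$$\sum_{t=j}^{j+d-1}\Big\|\sum_{|z|=r}(z/r)^tM_zG\Big\|^2\ge c\quad\text{for all }j.$$

By (2), both $q_n$ and $\mathsf EQ_n$ have exact order $n^{2m}$ if $r=1$, and $v_n$ if $r>1$. This gives the moment bound in (c).

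A Gaussian vector $Y$ with any mean and covariance $\Sigma$ satisfies

$$\mathsf Ee^{-s|Y|^2/2}\le\det(\mathrm{Id}+s\Sigma)^{-1/2}\le(1+s\operatorname{tr}\Sigma)^{-1/2}.$$

Apply this conditionally to successive blocks of length $l$, with $s=1/(4y)$, to get

$$\mathsf P(Q_n\le4y)\le e\,\big(1+q_l/(2y)\big)^{-\lfloor n/l\rfloor/2}.$$

The variable $\exp(Q_n/4-\lambda_\Delta(n)/2)=\exp(-Z_n/2-Q_n/4)$ has mean one. Therefore $\mathsf P(\lambda_\Delta(n)<y,\ Q_n>4y)\le e^{-y/2}$. The choices $l=\lfloor n/6\rfloor$ and $l=n$ give the two tail bounds, with small $n$ absorbed in $K$.

It remains to prove the limit in (b), for which we follow Chan and Wei [4]. The Gaussian processes $n^{-1/2}\sum_{j\le nu}z^{-j}\xi_j$ have independent increments and converge jointly to the $B_z$ in the uniform topology. By (2) and summation by parts,

$$\Delta x_t=n^{m-1/2}\sum_{|z|=1}z^tY_{z,n}(t/n)+e_t,\qquad \mathsf E|e_t|^2=o(t^{2m-1}),$$

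where the $Y_{z,n}$ converge jointly in law to the $Y_z$ in the same topology. The cross terms in $Q_n/n^{2m}$ vanish in the limit, because $n^{-1}\sum_{t<n}\omega^tf(t/n)\to0$ for continuous $f$ and unimodular $\omega\ne1$. Hence $Q_n/n^{2m}\to J$ in law, while $Z_n/n^{2m}\to0$ in $L^2$. ∎

**Lemma 3.** *If $r<1$, then under $\mathsf P_{k,\Delta}$*

$$x_t=A_*^t\zeta+\eta_t+\eta_t^\circ .$$

*Here $\zeta$ is a nondegenerate Gaussian vector in $U$. The centered Gaussian vector $\eta^\circ_t$ has polynomially bounded variance and is annihilated by every $C\in\mathcal C$. For some $\kappa<1$,*

$$|\eta_t|\le K\kappa^t|x_0|+K\sum_{j\ge1}\kappa^{|t-j|}|\xi_j|.\tag{4}$$

*Proof.* Let $P_<,P_=,P_>$ be the spectral projections of $A$ for $|z|<1$, $|z|=1$ and $|z|>1$. With negative powers of $A$ taken on $U$, put

$$\zeta=P_>x_0+\sum_{j\ge1}A^{-j}P_>G\xi_j,\qquad \eta_t=P_<x_t-\sum_{j>t}A^{t-j}P_>G\xi_j,\qquad\eta_t^\circ=P_=x_t .$$

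The decomposition and (4) follow from Lemma 1(b). That lemma also places $\eta_t^\circ$ in the spectral subspace of $A_*$ for $|z|=1$. The ranges of $A^{-j}P_>G$, $j\ge1$, span $U$ by controllability, so $\zeta$ is nondegenerate. ∎

### 2.4 A Heuristic Explanation of the Loss

Take two independent AR(1) streams with the same coefficient $\rho>1$. Without a change,

$$X_n=\rho^n\zeta-\sum_{j\ge1}\rho^{-j}w_{n+j}$$

for a random vector $\zeta$. The component of $X_n$ orthogonal to $\zeta$ therefore looks stationary.

Now let the change stabilize one linear combination of the streams. An observer who knows this combination learns a great deal from seeing it stay small. An observer who does not know it learns less, because some combination stays small in any case. Specifying a direction to precision $\rho^{-n}$ costs $n\log\rho$, and indeed $h=\log\rho$ here. In general, $H$ collects all the directions that $\zeta$ could have taken, and $U$ those that a particular change allows.

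### 2.5 The Optimal Delay for a Known Change

Every $T\in\mathbb C_\pi(\alpha)$ satisfies $\mathsf P_\infty(T\le n)\le\alpha/\Pi_n$. Hence, uniformly in $T$,

$$\mathsf{EDD}_{k,\Delta}(T)=(1+O(\alpha))\sum_{n\ge0}\mathsf P_{k,\Delta}(T>k+n).\tag{5}$$

For a probability measure $\mu$, let $\mathsf P_{k,\mu}=\int\mathsf P_{k,\Delta}\,\mu(d\Delta)$. The usual change of measure (cf. [7, 9]) gives, for $0<\varepsilon<1$,

$$\mathsf P_{k,\mu}(T\le k+n)\le\frac{\alpha^\varepsilon}{\Pi_{k+n}}+\mathsf P_{k,\mu}\big(\log\Lambda_\mu(n)>(1-\varepsilon)b\big).\tag{6}$$

For $n\le Kb$ and small $\alpha$, the first term is at most $\alpha^{\varepsilon/2}$.

For upper bounds we use the random set

$$\mathcal B_n=\{\Delta':|(\Delta'-\Delta)x_t|\le1/n\text{ for }0\le t<n\}.$$

On $\mathcal B_n$, the difference (1) is at least $-1-n^{-1}\sum_{t\le n}|\xi_t|$. Since $R_W(k+n)\ge\Lambda_W(n)$, it follows that

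$$\mathsf P_{k,\Delta}(T^W_\alpha>k+n)\le\mathsf P_{k,\Delta}\big(\lambda_\Delta(n)+\log W(\mathcal B_n)<b+K\big)+Kn^{-2}.\tag{7}$$

**Theorem 1.** *For every $\Theta_*$, every $\Delta\ne0$ and every $k$, as $\alpha\to0$,*

$$D_{k,\Delta}(\alpha)=\begin{cases}(1+o(1))\,b/I,&r<1,\\[1mm] (1+o(1))\,\mathsf E[J^{-1/2m}]\;b^{1/2m},&r=1,\\[1mm] \dfrac{\log b-2(m-1)\log\log b}{2\log r}+O(1),&r>1.\end{cases}$$

*The same expansion holds for $\mathsf{EDD}_{k,\Delta}(T_\alpha^W)$ in either of the following cases:*

- *$r\ge1$ and $W$ is thick at $\Delta$;*
- *$r<1$ and $W$ is thick at $\Delta$ along $\{\Delta':\Delta'U(\Delta)=0\}$.*

*Proof.* The point mass at $\Delta$ satisfies both conditions. It therefore suffices to bound $D_{k,\Delta}$ from below, using (5) and (6) with this point mass, and to bound $\mathsf{EDD}_{k,\Delta}(T^W_\alpha)$ from above.

*Case $r<1$.* Take $n=\lfloor(1-2\varepsilon)b/I\rfloor$ in (6). The right side tends to zero by Lemma 2(a), which gives the lower bound.

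If $\Delta'U=0$, then $(\Delta'-\Delta)x_t=(\Delta'-\Delta)(\eta_t+\eta_t^\circ)$. By Lemma 3 and thickness, $W(\mathcal B_n)\ge n^{-K}$ with probability $1-O(n^{-2})$. By (7) and Lemma 2(a), the terms of (5) with $n\ge(1+\varepsilon)b/I$ are $O(n^{-2})$. This gives the upper bound.

*Case $r\ge1$.* With probability $1-O(n^{-2})$ we have $\max_{t<n}|x_t|\le e^{Kn}$. Thickness and (7) then give

$$\mathsf P_{k,\Delta}(T^W_\alpha>k+n)\le\mathsf P_{k,\Delta}(\lambda_\Delta(n)<b+Kn)+Kn^{-2}.\tag{8}$$

Suppose $r=1$ and put $n=\lfloor ub^{1/2m}\rfloor$. By (6) and Lemma 2(b),

$$\liminf_{\alpha\to0}\ \inf_{T\in\mathbb C_\pi(\alpha)}\mathsf P_{k,\Delta}(T>k+n)\ge\mathsf P(u^{2m}J<1).$$

Integration over $u$ and Fatou's lemma give the lower bound.

Since $n=o(b)$, the upper limit of the right side of (8) is at most $\mathsf P(u^{2m}J\le1)$. By the tail bound in Lemma 2(b), the terms with $n>u_0b^{1/2m}$ sum to at most $Ku_0^{1-6m}b^{1/2m}+O(1)$. Letting $\alpha\to0$ and then $u_0\to\infty$ gives the upper bound. The same tail bound yields $\mathsf P(J<\varepsilon)\le K\varepsilon^3$, so the constant is finite.

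Suppose $r>1$ and let $n_b=\min\{n:v_n\ge b\}$, which has the stated expansion. By (6) with $\varepsilon=1/2$ and Lemma 2(c),

$$\sum_{n<n_b}\mathsf P_{k,\Delta}(T\le k+n)\le o(1)+\frac Kb\sum_{1\le n<n_b}v_n=O(1).$$

By (8) and Lemma 2(c),

$$\sum_{n\ge n_b}\mathsf P_{k,\Delta}(T^W_\alpha>k+n)\le O(1)+K\sum_{n\ge n_b}\sqrt{(b+n)/v_n}=O(1).$$

Now apply (5). ∎

### 2.6 Asymptotic Lower Bound for an Unknown Change

By Theorem 1, a loss can occur only when $r<1$. We locate it by perturbing $\Delta$ with matrices that commute with the pre-change dynamics. Put $\Delta_C=\Delta(\mathrm{Id}+C)$ for $C\in\mathcal C$.

**Theorem 2.** *Let $r(\Delta)<1$. There is an open ball $\mathcal O\subset\mathcal C$ centered at $0$ on which $r(\Delta_C)<1$, $h(\Delta_C)=h(\Delta)$, and $I(\Delta_C)$ is continuous. For every family $T_\alpha\in\mathbb C_\pi(\alpha)$ and every $k$,*

$$\limsup_{\alpha\to0}\frac{\mathsf{EDD}_{k,\Delta_C}(T_\alpha)}{|\log\alpha|}\ge\frac1{I(\Delta_C)-h(\Delta_C)}\qquad\text{for almost every }C\in\mathcal O .$$

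*Proof.* **Step 1: the perturbed models.** For small $C$, the space $(\mathrm{Id}+C)^{-1}V$ is $A_*$-invariant and is annihilated by $\Delta_C$. On it, $A_*+G\Delta_C$ equals $A_*$ and is similar to $A|_V$. The remaining eigenvalues depend continuously on $C$. If $\mathcal O$ is small enough, they stay in a fixed disc of radius less than one.

Hence $r(\Delta_C)<1$ on $\mathcal O$. The projections $P_<,P_=,P_>$ and the number $I(\Delta_C)$ are continuous, and the constants in (4) are uniform. Also $U(\Delta_C)=(\mathrm{Id}+C)^{-1}U$, so $H$ and $h$ do not depend on $C$. If $h=0$, the claim follows from Theorem 1, so assume $h>0$.

**Step 2: growth of a local mixture.** Let $\mathcal O'\subset\mathcal O$ be a ball of radius $\delta$, and let $\mu$ be the law of $\Delta_{C'}$ for $C'$ uniform on $\mathcal O'$. We show that for each $C\in\mathcal O'$,

$$\limsup_{n\to\infty}\frac1n\log\Lambda_\mu(n)\le I(\Delta_C)-h+K_0\delta\qquad\mathsf P_{k,\Delta_C}\text{-a.s.},\tag{9}$$

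where $K_0$ does not depend on $\mathcal O'$ or $C$.

By Lemma 3 applied to $\Delta_C$, we have $(\Delta_{C'}-\Delta_C)x_t=g_t+f_t$, where

$$g_t=\Delta A_*^t(C'-C)\zeta,\qquad f_t=\Delta(C'-C)\eta_t .$$

Let $\bar A=A_*|_{H/U}$, write $[\,\cdot\,]$ for classes in $H/U$, and put $y=\bar A^n[(C'-C)\zeta]$. Since $\Delta U=0$, the map $\Delta$ acts on $H/U$, and $g_{n-j}=\Delta\bar A^{-j}y$.

The powers $\bar A^{-j}$ decay geometrically. The map $y\mapsto(\Delta\bar A^{-j}y)_{1\le j\le d}$ is injective, by the definition of $U$ and the Cayley–Hamilton theorem. So for $n\ge d$,

$$\sum_{t<n}|g_t|\le K|y|,\qquad\sum_{t<n}|g_t|^2\ge c|y|^2 .$$

Insert into (1) the elementary inequality

$$\langle\xi,g+f\rangle-\tfrac12|g+f|^2\le\langle\xi,f\rangle+|g|(|\xi|+|f|)-\tfrac12|g|^2 .\tag{10}$$

Absorbing the term linear in $|y|$ into half of the quadratic term, we obtain

$$\lambda_{\Delta_{C'}}(n)-\lambda_{\Delta_C}(n)\le K\delta\sum_{t<n}|\xi_{t+1}||\eta_t|+K\max_{t<n}(|\xi_{t+1}|+|\eta_t|)^2-c|y|^2 .$$

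By (4) and the strong law, the first two terms are almost surely at most $K_0\delta n+o(n)$. They do not involve $C'$.

By Lemmas 1(a) and 3, $\mathcal C\zeta=H$ almost surely. For such $\zeta$ and uniform $C'$, the class $[(C'-C)\zeta]$ has a bounded density on $H/U$. The change of variables to $y$ has Jacobian $e^{nh}$. So the average of $e^{-c|y|^2}$ over $C'$ is at most $K(\zeta,\delta)e^{-nh}$. Finally, $\lambda_{\Delta_C}(n)/n\to I(\Delta_C)$ almost surely by Lemma 2(a). This proves (9).

**Step 3: the delay.** Fix $\varepsilon\in(0,1/2)$. Cover $\mathcal O$ by countably many balls $\mathcal O'\subset\mathcal O$ on which $K_0\delta$ plus the oscillation of $I(\Delta_C)$ is at most $\varepsilon$. On such a ball, put

$$I'=\sup_{C\in\mathcal O'}I(\Delta_C)-h+K_0\delta,\qquad n_\alpha=\lfloor(1-2\varepsilon)b/I'\rfloor .$$

Here $I'>0$ by Lemma 1(c). By (6) and (9), $\mathsf P_{k,\mu}(T_\alpha\le k+n_\alpha)\to0$. Hence, along some sequence $\alpha\to0$, we have $\mathsf P_{k,\Delta_C}(T_\alpha\le k+n_\alpha)\to0$ for almost every $C\in\mathcal O'$.

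For these $C$, the upper limit in the theorem is at least $(1-2\varepsilon)/(I(\Delta_C)-h+\varepsilon)$. Let $\varepsilon\to0$ along a sequence. ∎

### 2.7 Asymptotic Optimality for an Unknown Change

We now construct a mixing measure that attains the bound. Call $(H(\Delta),h(\Delta))$ the *type* of $\Delta$. By Lemma 1(a), there are finitely many types. Let $S_\Delta$ be the orthogonal projection onto $U(\Delta)$.

For each type and each $j\ge1$, choose a maximal $2^{-j}$-separated subset of

$$\{(\Delta,S_\Delta):\ \Delta\text{ has this type},\ \|\Delta\|\le j\}.$$

It has at most $2^{Kj}$ points. Give each of them a weight proportional to $2^{-(K+1)j}$. This defines a discrete probability law for a matrix $\Delta_0$, with the following property.

**(N)** For every $\Delta$ and all small $\delta$, some atom $\Delta_0$ of the same type as $\Delta$ has weight at least $\delta^K$ and satisfies $\|\Delta_0-\Delta\|+\|S_{\Delta_0}-S_\Delta\|\le\delta$.

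Let $W_*$ be the law of $\Delta_0(\mathrm{Id}+C)$, where $C$ is independent of $\Delta_0$ and uniform on the unit ball of $\mathcal C$. This measure depends only on $\Theta_*$. By (N), it is thick at every $\Delta$.

**Theorem 3.** *For every $k$ and $\Delta\ne0$, the procedure $T^{W_*}_\alpha$ satisfies $\mathsf{EDD}_{k,\Delta}(T^{W_*}_\alpha)\sim D_{k,\Delta}(\alpha)$ if $r\ge1$, and*

$$\limsup_{\alpha\to0}\frac{\mathsf{EDD}_{k,\Delta}(T_\alpha^{W_*})}{|\log\alpha|}\le\frac1{I(\Delta)-h(\Delta)}\qquad\text{if }r<1 .$$

*Proof.* Theorem 1 covers the cases $r\ge1$ and $U=\{0\}$. In the remaining case it suffices to show that

$$W_*(\mathcal B_n)\ge n^{-K}e^{-nh}\quad\text{with probability }1-O(n^{-2}).\tag{11}$$

Indeed, (7) and Lemma 2(a) then show that the terms of (5) with $n\ge(1+\varepsilon)b/(I-h)$ are $O(n^{-2})$.

**Step 1: a good event.** Define $L:\mathcal C\to H$ by $LC=C\zeta$. By Lemma 1(a), $\det(LL^\top)$ is a nonzero polynomial in $\zeta\in U$. The Carbery–Wright inequality [3] states that a nonzero polynomial $f$ of degree $q$ in a nondegenerate Gaussian vector satisfies $\mathsf P(|f|\le s)\le Ks^{1/q}$. All singular values of $L$ are at most $|\zeta|$.

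These facts and Lemma 3 provide a constant $a$ such that, with probability $1-O(n^{-2})$:

- $|\zeta|\le n$;
- $|x_t-A_*^t\zeta|\le n^a$ for all $t<n$;
- $L$ has a right inverse of operator norm at most $n^a$.

We work on this event, with $n$ large and $\delta=n^{-a-2}$.

**Step 2: alternatives that fit the trajectory.** Choose $\Delta_0$ by (N) with accuracy $\delta n^{-a-1}$, and put $U_0=U(\Delta_0)\subset H$. The vector $S_{\Delta_0}\zeta-\zeta=(S_{\Delta_0}-S_\Delta)\zeta$ lies in $H$ and has norm at most $\delta n^{-a}$. Hence there is $C_0\in\mathcal C$ with

$$\|C_0\|\le\delta,\qquad(\mathrm{Id}+C_0)\zeta=S_{\Delta_0}\zeta\in U_0 .$$

Now let $\bar A=A_*|_{H/U_0}$, and let $[\,\cdot\,]$ denote classes in $H/U_0$. Since the types agree, $|\det\bar A|=e^h$. Also $\|\bar A^{-j}\|\le K$ for all $j\ge0$, uniformly in $\Delta_0$, because this holds for $A_*|_{\mathcal E}$.

Consider all $C_1\in\mathcal C$ with

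$$\|C_1\|\le\delta,\qquad\big|\bar A^n[C_1\zeta]\big|\le\delta,\tag{12}$$

and put $\Delta'=\Delta_0(\mathrm{Id}+C_0+C_1)$. Then $\|\Delta'-\Delta\|\le K\delta$. Since $C_0$ and $C_1$ commute with $A_*$, while $\Delta_0U_0=0$ and $\Delta U=0$,

$$(\Delta'-\Delta)x_t=\Delta_0\bar A^t[C_1\zeta]+(\Delta'-\Delta)(x_t-A_*^t\zeta).$$

For $t<n$, the norm of this vector is at most $K\delta+K\delta n^a\le1/n$. Thus $\Delta'\in\mathcal B_n$.

**Step 3: their mass.** Let $s_j$ be the singular values of the map $C_1\mapsto\bar A^n[C_1\zeta]$. A box in its singular basis shows that the set (12) has volume at least

$$c\,\delta^{\dim\mathcal C}\Big/\prod_j\max(1,s_j).$$

The singular values $\sigma_j$ of $\bar A^n$ satisfy $\sigma_j\ge1/K$, $\prod_j\sigma_j=e^{nh}$ and $s_j\le n\sigma_j$. Therefore $\prod_j\max(1,s_j)\le(Kn)^de^{nh}$. The translate of (12) by $C_0$ lies in the unit ball of $\mathcal C$, and $\Delta_0$ has weight at least $n^{-K}$. This proves (11). ∎

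**Theorem 4.** *A uniformly optimal family of detection procedures exists if and only if every eigenvalue $z$ of $A_*$ with $|z|>1$ has a one-dimensional complex eigenspace. In that case $T_\alpha^{W_*}$ is uniformly optimal.*

*Proof.* If the condition holds, $A_*|_{\mathcal E}$ is cyclic, so every map commuting with it is a polynomial in it. Then $H=U$ and $h=0$ for all $\Delta$, and Theorems 1 and 3 apply.

Suppose it fails at $z$. The real and imaginary parts of the eigenvectors for $z$ span infinitely many different invariant lines or planes in $\mathcal E$. By Lemma 1(a), one of them, say $U_1$, is not hyperinvariant. In particular $U_1\ne\mathcal E$.

The pair induced by $(A_*,G)$ on $\mathbb R^d/U_1$ is controllable. By the pole assignment theorem [21], linear feedback can give a controllable pair any prescribed real characteristic polynomial. So there is $\Delta$ with $\Delta U_1=0$ such that $A_*+G\Delta$ is nilpotent on $\mathbb R^d/U_1$.

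Then $\Delta\ne0$, $r(\Delta)<1$, $U(\Delta)=U_1$ and $h(\Delta)>0$. By Theorems 1 and 2, every family of procedures fails to be first-order optimal at almost every $\Delta_C$, $C\in\mathcal O$. ∎

### 2.8 Nonexplosive Baselines and Independent Streams

If the streams are independent before the change, the condition of Theorem 4 says that no two of them share an explosive root. If they are known to remain independent afterwards, as in [20, Section 3.2], no condition is needed, but the mixing measure must be chosen with care.

Let $a_i^*$ be the pre-change characteristic polynomial of stream $i$. Consider each monic real divisor $g$ of $a_i^*$ whose roots all satisfy $|z|>1$, including $g=1$. Put a nondegenerate Gaussian law on the affine space of monic polynomials of degree $p$ divisible by $g$. Let $W_i$ be the average of these finitely many laws.

**Corollary 1.**

(a) *If all eigenvalues of $A_*$ satisfy $|z|\le1$, then $T^W_\alpha$ is uniformly optimal for every $W$ with a positive continuous density.*

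(b) *Suppose the streams are independent AR($p$) processes before and after the change, with arbitrary roots. Let $W$ select each nonempty set $\mathsf B$ of streams with positive probability, and draw the polynomials for $i\in\mathsf B$ independently from the $W_i$. Then $T_\alpha^W$ is first-order optimal for every $k$ and every such change.*

*Proof.* In (a) we have $U=\{0\}$, and Theorem 1 applies.

In (b), $W$ is thick at every admissible $\Delta$, which settles the case $r\ge1$. Let $r<1$, and let $g_i$ be the explosive factor of the post-change polynomial $a_i$. By Lemma 1(b), $U=\bigoplus_iU_i$, where $U_i$ consists of the length-$p$ segments of solutions of the linear recurrence with characteristic polynomial $g_i$.

An alternative with polynomials $a_i'$ annihilates $U$ exactly when $g_i$ divides $a_i^*-a_i'$ for all $i$. Taking $a_i'=a_i$ shows that $g_i$ divides $a_i^*$. The component of $W$ corresponding to the true $\mathsf B$ and these $g_i$ is therefore thick at $\Delta$ along $\{\Delta':\Delta'U=0\}$. Theorem 1 completes the proof. ∎

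## 3 Examples

### 3.1 Appearance of Unit Roots in Several Streams

Let $p=1$ and $\Theta_*=\theta^*\mathrm{Id}$ with $|\theta^*|<1$, and suppose $\ell$ streams become random walks. Then $r=m=1$ and $J=\frac12(1-\theta^*)^2\int_0^1|B|^2$, where $B$ is an $\ell$-dimensional Brownian motion.

Combine the identity $y^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-u^2y/2}du$ with the Cameron–Martin formula $\mathsf E\exp(-\frac{u^2}2\int_0^1|B|^2)=(\cosh u)^{-\ell/2}$. Theorem 1 then gives

$$D_{k,\Delta}(\alpha)\sim\frac{\Gamma(\ell/4)}{\Gamma(\ell/4+1/2)}\cdot\frac{\sqrt{|\log\alpha|}}{1-\theta^*}.$$

The same Brownian functional governs sequential estimation at a unit root [10, 14].

Inverting the cumulative Kullback–Leibler information, as one does when the limit is deterministic [11], would give $2/\sqrt\ell$ in place of the ratio of gamma functions. For $\ell=1$, the true optimal delay is about $1.48$ times that value.

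### 3.2 Streams with a Common Growth Rate

Let $p=1$, $N\ge2$ and $\Theta_*=\rho\,\mathrm{Id}$ with $\rho>1$. Then $\mathcal C$ consists of all matrices and $U=\ker\Delta$. If $\Delta$ has rank $j<N$, then $H=\mathbb R^N$ and $h=j\log\rho$. If $\Delta$ is invertible, then $h=0$.

Suppose $r<1$. The projection of the data onto $U^\perp$ is a $j$-dimensional model of the same form. It is stable after the change, and its information number is at most $I$. Lemma 1(c) applied to it gives $I\ge j(\rho^2-1)/2$. Equality holds for $\Delta=-(\rho-\rho^{-1})vv^\top$ with $|v|=1$.

The largest factor by which ignorance of the change lengthens the delay is therefore

$$\max_{\Delta:\,r<1}\frac{I}{I-h}=\frac{\rho^2-1}{\rho^2-1-2\log\rho}.$$

For growth of ten percent per step, this factor is about $10.8$. It tends to infinity as $\rho\downarrow1$, although there is no loss at $\rho=1$ by Corollary 1(a).

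### 3.3 Failure of Smooth Mixing Measures

Even when $h=0$, the singular components of $W_*$ and $W_i$ matter.

**Proposition 1.** *Let $r<1$. Suppose $A$ has a simple real eigenvalue $z$ with $|z|>1$, and all its other eigenvalues lie in the open unit disc. If $W$ has a bounded density with compact support, then*

$$\limsup_{n\to\infty}\frac1n\log R_W(n)\le I-N\log|z|\qquad\mathsf P_{k,\Delta}\text{-a.s.}$$

*In particular, if $I<N\log|z|$, then $\mathsf P_{k,\Delta}(T_\alpha^W=\infty)\to1$ as $\alpha\to0$.*

*Proof.* Write $x_t=y_tu+s_t$, where $u$ is an eigenvector for $z$ and $s_t=P_<x_t$. Almost surely:

- $y_t/z^t$ has a nonzero limit, so $\sum_{t<n}|y_t|=O(|y_{n-1}|)$;
- the martingale $\sum_{t<n}\xi_{t+1}s_t^\top$ is $o(n)$;
- $\max_{t<n}(|\xi_{t+1}|+|s_t|)^2=O(\log n)$.

Since $\Delta u=0$, we may apply (10) with $g=y_t\Delta'u$ and $f=(\Delta'-\Delta)s_t$. Sum over $j\le t<n$ and use Lemma 2(a). Uniformly in $0\le j<n$ and in $\Delta'$ in the support of $W$,

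$$\lambda_{\Delta'}(k+j,k+n)\le nI+o(n)-\tfrac14|y_{n-1}\Delta'u|^2 .$$

Putative change points before $k$ add a term that is bounded on the support. Under $W$, the vector $\Delta'u\in\mathbb R^N$ has a bounded density, so integration contributes a factor $O(|y_{n-1}|^{-N})$. This proves the bound. If the bound is negative, then $\sup_nR_W(n)<\infty$ almost surely, which gives the last claim. ∎

For instance, let the roots of a scalar AR(2) process change from $(1.1,\,0)$ to $(1.1,\,0.3)$. Then $I=0.09/1.82\approx0.049$, while $\log1.1\approx0.095$. Any mixture as in Proposition 1 misses this change forever with probability tending to one. The mixture of Corollary 1(b) detects it with the asymptotically optimal delay $|\log\alpha|/I$.

## 4 Concluding Remarks and Future Challenges

### 4.1 Remarks

1. The exceptional null set in Theorem 2 cannot be removed. By Theorem 1, adding atoms to $W_*$ restores the delay $|\log\alpha|/I$ at any countable set of changes.

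2. When $h>0$, the normalized LLR at the true parameter converges completely to $I$, and the model is a smooth finite-dimensional Gaussian family. These properties therefore do not imply uniform optimality. Some hypothesis on neighboring parameter values, such as those imposed in [7, 15, 20], is indispensable for any procedure, not only for mixtures.

### 4.2 Future Challenges

1. As in [20], the change point is fixed while $\alpha\to0$. With an explosive baseline, the state at time $k$ is itself exponentially large. We have not treated the joint limit in which $k$ is of order $\log|\log\alpha|$.

2. The measure $W_*$ settles what is attainable, but it is not designed for computation. A recursive procedure with rate $I-h$ would be valuable.

3. Corollary 1(b) and Theorem 2 describe the two extremes of no coupling and unrestricted coupling. The loss for changes that respect a given interaction graph remains to be found.
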